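\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]

\title{The Sharp Convergence Rate of Hybrid Riemannian Conjugate Gradient Methods for Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines the worst-case convergence exponent of two hybrid Riemannian conjugate gradient methods. Sakai and Iiduka proved that the hybrid of the Fletcher--Reeves and Polak--Ribi\`ere--Polyak methods satisfies $\liminf_k\norm{\grad f(x_k)}=0$ under the strong Wolfe conditions. We prove that, for every $C^\infty$ function with a compact initial level set and every retraction, the same method satisfies $\min_{j\le k}\norm{\grad f(x_j)}=O(k^{-a})$ for all $a<2/3$. Hence, it finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2-\delta})$ iterations for all $\delta>0$. No restart, convexity, or nondegeneracy of the critical points is needed, and the result also holds for the hybrid of the Hestenes--Stiefel and Dai--Yuan methods. Moreover, we prove that the exponent $2/3$ is the best possible. We construct a smooth function and a retraction on a flat torus for which both methods generate a sequence with $\norm{\grad f(x_k)}\ge k^{-2/3-o(1)}$.
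\end{abstract}

\section{Introduction}
The nonlinear conjugate gradient methods descend from the linear solver of Hestenes and Stiefel (HS) \cite{hs}, and they differ in the weight given to the previous search direction. The Fletcher--Reeves (FR) method \cite{fr} and the Dai--Yuan (DY) method \cite{dy1999} converge globally with suitable inexact line searches \cite{albaali,dy1999}, but they can take long runs of very short steps. Powell observed that the Polak--Ribi\`ere--Polyak (PRP) method \cite{pr,polyak} returns almost to the steepest descent direction after a short step \cite{powell1977}, and he later showed that it can fail to converge \cite{powell1984}. Hybrid methods are meant to keep the good property of each family. Hu and Storey \cite{hustorey} combined the FR and PRP formulas, Gilbert and Nocedal \cite{gn} proved convergence for all parameters bounded in absolute value by the FR parameter, and Dai and Yuan \cite{dy2001} combined the HS and DY formulas.

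On a Riemannian manifold, these methods are formulated with a retraction and a vector transport \cite{ams}. Ring and Wirth \cite{rw} analyzed the FR method for nonexpansive transports, and Sato and Iwai \cite{satoiwai} removed that restriction by scaling the transport. Sakai and Iiduka established global convergence of the HS--DY hybrid in \cite{si2020} and of the FR--PRP hybrid in \cite[Theorem 3.3]{si2021}. The latter theorem is our starting point. Since then, Sato \cite{sato2022} has allowed more general transports, Sakai, Sato, and Iiduka \cite{ssi} have analyzed the Hager--Zhang-type method, and hybrid methods have been extended to vector optimization \cite{cfs,lp}.

The conclusion of the convergence theorems for the hybrid methods is that the limit inferior of the gradient norms is zero. If one tracks the constants in the proof in \cite{si2021}, one finds only that a gradient of norm less than $\epsilon$ appears within $\exp(O(\epsilon^{-2}))$ iterations. Bounds of order $\epsilon^{-2}$ are known for Riemannian steepest descent \cite{bac}, and for conjugate gradient and momentum methods whose directions are kept gradient-related by restarts or safeguards \cite{crr,ls}. The hybrid methods have no such safeguard, and their directions can become almost orthogonal to the gradient. We know of no published polynomial bound for them on general nonconvex problems.

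In this paper, we leave the methods and the line search conditions of \cite{si2020,si2021} unchanged. As in \cite{si2021}, the objective function is smooth. We replace the Lipschitz-type assumption made there with compactness of the initial level set, which is automatic on spheres, Stiefel manifolds, and oblique manifolds. Our main result is that the worst-case decay of the smallest gradient norm has exponent exactly $2/3$: every smaller exponent is guaranteed (Theorem \ref{thm:main}), and every larger one fails along a single sequence (Theorem \ref{thm:sharp}). The resulting bound of $O(\epsilon^{-3/2-\delta})$ iterations is of smaller order than the $\epsilon^{-2}$ bounds above, although its constant depends on the dimension and on higher derivatives. For the whole class of parameters in \cite[Theorem 3.3]{si2021}, which includes the pure FR method, we obtain the bound $\exp(O(\epsilon^{-1-\delta}))$ (Theorem \ref{thm:FR}).

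Our proof draws on several earlier ideas. It quantifies Powell's observation and the fact, used by Gilbert and Nocedal \cite[Section 4]{gn}, that long search directions turn slowly. The growth of the directions is compared with the decrease of the objective function, as is also done by Lucambio P\'erez and Prudente \cite[Theorem 4.3]{lp}. Higher-order smoothness enters through Yomdin's quantitative Sard theorem \cite{yomdin}; see \cite{fixeddim} for recent work on the complexity of gradient descent in fixed dimension. The main new ingredients are Lemma \ref{lem:window}, which shows that the hybrid parameter must damp the direction along any nearly straight sequence of short steps, and the example that matches the resulting bound.

Section \ref{sec:RCGM} describes the methods. Section \ref{sec:rate} proves the convergence rates, and Section \ref{sec:sharp} shows that the rate of the hybrid methods is sharp. Section \ref{sec:conclusion} summarizes the results and their limits.

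\section{Riemannian Conjugate Gradient Methods}\label{sec:RCGM}
Throughout, smooth means $C^\infty$, and $M$ is a finite-dimensional smooth Riemannian manifold with tangent bundle $TM$. We omit the base point from the inner product $\ip{\cdot}{\cdot}_x$ and the norm $\norm{\cdot}_x$ when it is clear.

\begin{problem}\label{pbl:main}
Given a smooth function $f:M\to\real$, minimize $f(x)$ over $x\in M$.
\end{problem}

\begin{definition}[Retraction \cite{ams}]
A retraction is a smooth map $R:TM\to M$ whose restriction $R_x$ to each tangent space $T_xM$ satisfies $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}$.
\end{definition}

\begin{definition}[Scaled vector transport \cite{satoiwai}]
For $\eta,\xi\in T_xM$, put $\vtran^R_\eta(\xi):=\mathrm{D}R_x(\eta)[\xi]$ and
\begin{align*}
\vtran^S_\eta(\xi):=
\begin{cases}
\vtran^R_\eta(\xi), & \text{if }\norm{\vtran^R_\eta(\xi)}\le\norm{\xi},\\[1mm]
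\dfrac{\norm{\xi}}{\norm{\vtran^R_\eta(\xi)}}\vtran^R_\eta(\xi), & \text{otherwise}.
\end{cases}
\end{align*}
\end{definition}

We write $g_k:=\grad f(x_k)$ and $\vtran_k:=\vtran^S_{\alpha_k\eta_k}$. For fixed $0<c_1<c_2<1$, the strong Wolfe conditions on the step $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ are
\begin{align}
f(x_{k+1})&\le f(x_k)+c_1\alpha_k\ip{g_k}{\eta_k},\label{eq:Armijo}\\
\abs{\ip{g_{k+1}}{\vtran^R_{\alpha_k\eta_k}(\eta_k)}}&\le c_2\abs{\ip{g_k}{\eta_k}}.\label{eq:sWolfe}
\end{align}
Algorithm \ref{alg:cg} is the iteration that we study.

\begin{algorithm}
\caption{Riemannian conjugate gradient method for Problem \ref{pbl:main} \cite{satoiwai,si2021}.\label{alg:cg}}
\begin{algorithmic}[1]
\REQUIRE A retraction $R$ and a point $x_0\in M$.
\STATE $\eta_0\leftarrow-g_0$, $k\leftarrow0$.
\WHILE{$g_k\ne0$}
\STATE Take any $\alpha_k>0$ such that $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ satisfies \eqref{eq:Armijo} and \eqref{eq:sWolfe}.
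\STATE Compute $\beta_{k+1}$ and put
\begin{align}\label{eq:direction}
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\vtran_k(\eta_k).
\end{align}
\STATE $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The four basic parameters are
\begin{align*}
\beta^{\mathrm{FR}}_{k+1}&=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},&
\beta^{\mathrm{DY}}_{k+1}&=\frac{\norm{g_{k+1}}^2}{\ip{g_{k+1}}{\vtran_k(\eta_k)}-\ip{g_k}{\eta_k}},\\
\beta^{\mathrm{PRP}}_{k+1}&=\frac{\ip{g_{k+1}}{g_{k+1}-\vtran_k(g_k)}}{\norm{g_k}^2},&
\beta^{\mathrm{HS}}_{k+1}&=\frac{\ip{g_{k+1}}{g_{k+1}-\vtran_k(g_k)}}{\ip{g_{k+1}}{\vtran_k(\eta_k)}-\ip{g_k}{\eta_k}}.
\end{align*}
We consider three settings, the first two of which are named as in \cite{si2021}.
\begin{description}
\item[Hybrid1:] $\beta_{k+1}=\max\{0,\min\{\beta^{\mathrm{HS}}_{k+1},\beta^{\mathrm{DY}}_{k+1}\}\}$ and $c_2<1$.
\item[Hybrid2:] $\beta_{k+1}=\max\{0,\min\{\beta^{\mathrm{FR}}_{k+1},\beta^{\mathrm{PRP}}_{k+1}\}\}$ and $c_2<1/2$.
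\item[FR-bounded:] $\abs{\beta_{k+1}}\le\beta^{\mathrm{FR}}_{k+1}$ and $c_2<1/2$.
\end{description}
The Hybrid2 method is FR-bounded. Theorem 3.3 of \cite{si2021} states that every FR-bounded method satisfies $\liminf_k\norm{g_k}=0$, provided that $f$ is bounded below and there is $L>0$ such that
\begin{align}\label{eq:Lip}
\abs{\mathrm{D}(f\circ R_x)(t\eta)[\eta]-\mathrm{D}(f\circ R_x)(0_x)[\eta]}\le Lt
\end{align}
for all $x\in M$, all unit vectors $\eta\in T_xM$, and all $t\ge0$.

It is convenient to express both hybrid formulas through the \emph{damping}
\begin{align}\label{eq:omega}
\omega_{k+1}:=\min\left\{1,\max\left\{0,\frac{\ip{g_{k+1}}{\vtran_k(g_k)}}{\norm{g_{k+1}}^2}\right\}\right\}.
\end{align}
The Hybrid2 parameter is $(1-\omega_{k+1})\beta^{\mathrm{FR}}_{k+1}$. When $\beta^{\mathrm{DY}}_{k+1}>0$, the Hybrid1 parameter is $(1-\omega_{k+1})\beta^{\mathrm{DY}}_{k+1}$.

\section{Convergence Rates of the Riemannian Conjugate Gradient Methods}\label{sec:rate}
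We use the abbreviations
\begin{align*}
\gamma_k:=\norm{g_k},\quad a_k:=-\ip{g_k}{\eta_k},\quad \sigma_k:=\alpha_k\norm{\eta_k},\quad \Delta_k:=f(x_k)-f(x_{k+1}),
\end{align*}
and we consider only iterates with nonzero gradients. We begin with the known sufficient descent properties \cite{si2020,si2021}, which go back to \cite{albaali,gn,dy2001}. We include the proof because one of its formulas is needed later.

\begin{proposition}\label{prop:descent}
In each of the three settings, $\kappa\gamma_k^2\le a_k\le\gamma_k^2/(1-c_2)$ for all $k$. Here, $\kappa=1/(1+c_2)$ for the Hybrid1 method and $\kappa=(1-2c_2)/(1-c_2)$ for FR-bounded methods.
\end{proposition}
\begin{proof}
We have $a_0=\gamma_0^2$. Suppose that the claim holds for $k$, and put $\ell_k:=-\ip{g_{k+1}}{\vtran_k(\eta_k)}/a_k$. Then $\abs{\ell_k}\le c_2$ by \eqref{eq:sWolfe}, and $a_{k+1}=\gamma_{k+1}^2+\beta_{k+1}\ell_ka_k$ by \eqref{eq:direction}. For an FR-bounded method, this gives $\abs{a_{k+1}/\gamma_{k+1}^2-1}\le c_2/(1-c_2)$, as required. For the Hybrid1 method,
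\begin{align}\label{eq:hyb1}
\beta_{k+1}=\frac{(1-\omega_{k+1})\gamma_{k+1}^2}{(1-\ell_k)a_k},\qquad
\frac{a_{k+1}}{\gamma_{k+1}^2}=\frac{1-\omega_{k+1}\ell_k}{1-\ell_k},
\end{align}
and the last ratio lies between $1$ and $1/(1-\ell_k)$.
\end{proof}

The following assumption is in force for the rest of this section.

\begin{assumption}\label{asm:main}
The function $f$ is smooth, $R$ is a retraction, and the level set $K:=\{x\in M:f(x)\le f(x_0)\}$ is compact.
\end{assumption}

Since $f$ is then bounded below and $\eta_k$ is a descent direction, strong Wolfe steps exist. All iterates lie in $K$, so $\gamma_k\le G:=\max_K\norm{\grad f}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $M,R,f,K,c_1,c_2$ and on an exponent $\delta\in(0,1)$. They never depend on the iteration number, the tolerance $\epsilon$, or the choice of step sizes.

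\subsection{Growth of the search directions}
Put $b_k:=a_k$ for the Hybrid1 method and $b_k:=\gamma_k^2$ for FR-bounded methods, and define
\begin{align*}
u_k:=\frac{\norm{\eta_k}}{b_k}.
\end{align*}
By Proposition \ref{prop:descent}, $1/u_k$ is comparable to the slope $a_k/\norm{\eta_k}\le\gamma_k\le G$. In particular, $u_k\ge c$. Also, $u_0=1/\gamma_0$. Let $\lambda:=(1-c_2)/2$ for the two hybrid methods, and let $\lambda:=0$ for other FR-bounded methods.

\begin{lemma}\label{lem:basic}
In each of the three settings,
\begin{align}
\sigma_k&\le Cu_k\Delta_k,\label{eq:length}\\
1&\le Cu_k^2\Delta_k,\label{eq:zout}\\
u_{k+1}^2&\le(1-\lambda\omega_{k+1})u_k^2+C\gamma_{k+1}^{-2}.\label{eq:growth}
\end{align}
\end{lemma}
\begin{proof}
From \eqref{eq:Armijo}, we have $\Delta_k\ge c_1\sigma_ka_k/\norm{\eta_k}\ge c\sigma_k/u_k$, which is \eqref{eq:length}.

Inequality \eqref{eq:zout} is Zoutendijk's estimate. By \eqref{eq:length}, it suffices to show that $1/u_k\le C\sigma_k$. If $\sigma_k>1$, this follows from $u_k\ge c$. Otherwise, let $\phi(t):=f(R_{x_k}(t\eta_k/\norm{\eta_k}))$. Compactness gives $\abs{\phi''}\le C$ on $[0,1]$, so \eqref{eq:sWolfe} implies
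\begin{align*}
C\sigma_k\ge\phi'(\sigma_k)-\phi'(0)\ge(1-c_2)\frac{a_k}{\norm{\eta_k}}\ge\frac{c}{u_k}.
\end{align*}

Finally, as in \cite{dy1999}, we take the squared norm of $\eta_{k+1}+g_{k+1}=\beta_{k+1}\vtran_k(\eta_k)$ and obtain $\norm{\eta_{k+1}}^2\le\beta_{k+1}^2\norm{\eta_k}^2+2a_{k+1}$. Hence,
\begin{align*}
u_{k+1}^2\le r_k^2u_k^2+C\gamma_{k+1}^{-2},\qquad r_k:=\abs{\beta_{k+1}}b_k/b_{k+1}.
\end{align*}
We have $r_k\le1$ for FR-bounded methods and $r_k=1-\omega_{k+1}$ for the Hybrid2 method. For the Hybrid1 method, \eqref{eq:hyb1} gives
\begin{align*}
r_k=\frac{1-\omega_{k+1}}{1-\omega_{k+1}\ell_k}=1-\frac{1-\ell_k}{1-\omega_{k+1}\ell_k}\,\omega_{k+1}\le1-\lambda\omega_{k+1}.
\end{align*}
In every case, $r_k^2\le r_k\le1-\lambda\omega_{k+1}$, and \eqref{eq:growth} follows.
\end{proof}

The usual convergence proofs use only $\sum_k\Delta_k<\infty$. A smooth function offers more, because it takes very few values at points where its gradient is small. We need the following special case of Yomdin's theorem, in which the function is scalar and the covering scale equals the bound on the gradient.

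\begin{theorem}[Yomdin {\cite{yomdin}, \cite[Chapter 9]{yc}}]\label{thm:Yomdin}
Let $F$ be a real function of class $C^r$, $r\ge2$, on a neighborhood of a closed ball $B\subset\real^n$, and let $\bar\gamma>0$. There is a constant $C_F$ such that, for all $\gamma\in(0,\bar\gamma]$, the set $\{F(x):x\in B,\ \norm{\nabla F(x)}\le\gamma\}$ can be covered by at most $C_F\gamma^{-n/r}$ intervals of length $\gamma$.
\end{theorem}

A \emph{window} is an interval of indices $W=[k,l]$ with $k<l$. We put
\begin{align*}
\gamma_W:=\min_{k\le j\le l}\gamma_j,\qquad \Delta_W:=f(x_k)-f(x_l),\qquad \sigma_W:=\sum_{j=k}^{l-1}\sigma_j.
\end{align*}
Windows are \emph{nonoverlapping} if any two of them share at most an endpoint.

\begin{lemma}\label{lem:Sard}
Let $\delta\in(0,1)$ and $\epsilon\in(0,1]$. Every family of nonoverlapping windows with $\gamma_W\ge\epsilon$ satisfies
\begin{align*}
\sum_W\min\left\{1,\frac{\Delta_W}{\gamma_W}\right\}\le C\epsilon^{-\delta}.
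\end{align*}
\end{lemma}
\begin{proof}
For $\gamma\in(0,G]$, let $Z_\gamma:=\{f(x):x\in K,\ \norm{\grad f(x)}\le\gamma\}$. Cover $K$ by finitely many closed coordinate balls, on which the Riemannian and coordinate gradients have comparable norms. Theorem \ref{thm:Yomdin} with $r\ge(\dim M)/\delta$ shows that $Z_\gamma$ is covered by $C\gamma^{-\delta}$ intervals of length $\gamma$. Thus, the $\gamma$-neighborhood of $Z_\gamma$ has Lebesgue measure at most $C\gamma^{1-\delta}$.

Let $W=[k,l]$ satisfy $\gamma/2<\gamma_W\le\gamma$. The interval $[f(x_l),f(x_k)]$ contains a point of $Z_\gamma$. Its intersection with the $\gamma$-neighborhood of $Z_\gamma$ therefore has measure at least
\begin{align*}
\min\{\gamma,\Delta_W\}\ge\frac{\gamma}{2}\min\left\{1,\frac{\Delta_W}{\gamma_W}\right\}.
\end{align*}
These intervals have disjoint interiors because $f(x_j)$ decreases. Hence, the windows with $\gamma/2<\gamma_W\le\gamma$ contribute at most $C\gamma^{-\delta}$ to the sum. Adding these bounds over $\gamma=2^{-i}G\ge\epsilon$, $i\ge0$, proves the lemma.
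\end{proof}

The next lemma bounds both the size of the directions and the total damping.

\begin{lemma}\label{lem:budget}
Let $\delta\in(0,1)$ and $\epsilon\in(0,1]$, and suppose that $\gamma_0,\dots,\gamma_N\ge\epsilon$. In each of the three settings,
\begin{align*}
\log u_N^2+\lambda\sum_{k=1}^N\omega_k\le C\epsilon^{-1-\delta}.
\end{align*}
\end{lemma}
\begin{proof}
From \eqref{eq:zout}, \eqref{eq:growth}, and $\lambda\omega_{k+1}\le1/2$, we obtain
\begin{align*}
\frac{u_{k+1}^2}{u_k^2}\le1-\lambda\omega_{k+1}+\frac{C\Delta_k}{\gamma_{k+1}^2}
\le(1-\lambda\omega_{k+1})\left(1+\frac{2C\Delta_k}{\gamma_{k+1}^2}\right).
\end{align*}
The logarithm of the last factor is at most $C\epsilon^{-1}\Delta_k/\gamma_{k+1}$. Since $f$ is bounded on $K$, it is also at most $\log(1+C\epsilon^{-2})\le C\epsilon^{-1}$. Therefore,
\begin{align*}
\log u_{k+1}^2-\log u_k^2+\lambda\omega_{k+1}\le\frac{C}{\epsilon}\min\left\{1,\frac{\Delta_k}{\gamma_{k+1}}\right\}.
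\end{align*}
We sum over $k<N$, apply Lemma \ref{lem:Sard} to the windows $[k,k+1]$, and use $u_0\le1/\epsilon$.
\end{proof}

This already gives a rate for all the parameters allowed in \cite[Theorem 3.3]{si2021}.

\begin{theorem}\label{thm:FR}
Suppose that Assumption \ref{asm:main} holds, and let $\delta\in(0,1)$ and $\epsilon\in(0,1]$. If an FR-bounded method satisfies $\norm{g_k}\ge\epsilon$ for $0\le k\le N$, then $N\le\exp(C\epsilon^{-1-\delta})$.
\end{theorem}
\begin{proof}
Summing \eqref{eq:zout} gives $N\le C(f(x_0)-\min_Kf)\max_{k\le N}u_k^2$. Lemma \ref{lem:budget} bounds each $u_k^2$ by $\exp(C\epsilon^{-1-\delta})$.
\end{proof}

\subsection{A damping property of the hybrid methods}
If a few consecutive steps are short and barely decrease $f$, the iterates lie close to a line. The gradients then lie close to a line as well, and so they cannot keep changing direction. By \eqref{eq:omega}, this forces damping. The next lemma makes this precise.

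\begin{lemma}\label{lem:window}
Consider the Hybrid1 or Hybrid2 method. Let $\delta\in(0,1)$, $r:=\lceil2/\delta\rceil$, and $m:=3r+2$. There are constants $\tau,\epsilon_0\in(0,1)$ such that, for all $\epsilon\in(0,\epsilon_0]$, every window $W=[k,k+m]$ with $\gamma_W\ge\epsilon$ has at least one of the following properties:
\begin{description}
\item[(W1)] $\omega_j\ge\epsilon^\delta$ for some $j$ with $k<j\le k+m$;
\item[(W2)] $\Delta_W\ge\tau\gamma_W^2$;
\item[(W3)] $\sigma_W^2\ge\tau\gamma_W$.
\end{description}
\end{lemma}
\begin{proof}
Suppose that all three properties fail. We shift the indices so that $W=[0,m]$, and we write $\gamma:=\gamma_W$ and $\sigma:=\sigma_W$. Then
\begin{align}\label{eq:small}
\Delta_j<\tau\gamma^2\quad(0\le j<m),\qquad \sigma^2<\tau\gamma\le\tau G.
\end{align}
The constants in this proof, including those in $O(\cdot)$, may depend on $m$ but not on $\tau$.

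\emph{Step 1: coordinates.} Fix finitely many closed coordinate balls whose interiors cover $K$. We have $\mathrm{dist}(x,R_x(v))\le C\norm{v}$ for $x\in K$ and $\norm{v}\le1$. Hence, for small $\tau$, the Lebesgue number lemma and \eqref{eq:small} place all the curves $t\mapsto R_{x_j}(t\alpha_j\eta_j)$, $0\le t\le1$, $0\le j<m$, in one of these balls. We work in its coordinates. Let $v\cdot v'$ and $\abs{v}$ denote the constant inner product and norm given by the metric at the first point $x_0$ of the window. They are uniformly equivalent to the standard ones. Smoothness of the metric and the definition of a retraction give, uniformly,
\begin{align}\label{eq:coord}
\begin{split}
\ip{v}{v'}_{x_j}&=v\cdot v'+O(\sigma\abs{v}\abs{v'}),\\
x_{j+1}&=x_j+\sigma_j\hat\eta_j+O(\sigma^2),\\
\vtran_j(v)&=v+O(\sigma\abs{v}),
\end{split}
\end{align}
where $\hat\eta_j:=\eta_j/\norm{\eta_j}$. For the last line, note that $\mathrm{D}R_{x_j}(\alpha_j\eta_j)=I+O(\sigma)$, so the scaling factor in $\vtran_j$ is $1+O(\sigma)$.

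\emph{Step 2: the iterates are close to a line.} For $1\le i<m$, put $\psi_i:=\gamma_i/\norm{\eta_i}\le C/(\gamma u_i)$. Since $\beta_i\ge0$, \eqref{eq:direction} shows that $\hat\eta_i+g_i/\norm{\eta_i}$ is a nonnegative multiple of the unit vector $\vtran_{i-1}(\hat\eta_{i-1})/\norm{\vtran_{i-1}(\hat\eta_{i-1})}$. The multiplier differs from $1$ by at most $\psi_i$, so $\hat\eta_i$ is within $2\psi_i$ of this unit vector. With \eqref{eq:coord}, we obtain
\begin{align}\label{eq:turn}
\abs{\hat\eta_i-\hat\eta_{i-1}}\le C\left(\sigma+\frac{1}{\gamma u_i}\right).
\end{align}
Let $i\le j<m$. By \eqref{eq:zout} and \eqref{eq:small}, we have $\gamma^{-2}\le Cu_i^2$. Thus, \eqref{eq:growth} gives $u_j^2\le u_i^2+Cm\gamma^{-2}\le Cu_i^2$, and \eqref{eq:length} gives
\begin{align*}
\frac{\sigma_j}{\gamma u_i}\le\frac{Cu_j\Delta_j}{\gamma u_i}\le C\tau\gamma.
\end{align*}
Multiplying \eqref{eq:turn} by $\sigma_j$ and summing over $1\le i\le j$ yields $\sigma_j\abs{\hat\eta_j-\hat\eta_0}\le C(\sigma^2+\tau\gamma)\le C\tau\gamma$. Consequently, for $0\le j\le m$,
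\begin{align*}
x_j=x_0+t_j\hat\eta_0+O(\tau\gamma),\qquad t_j:=\sum_{i<j}\sigma_i.
\end{align*}

\emph{Step 3: the gradient turns sharply at most twice.} Let $\xi$ be the derivative at $x_0$, in the direction $\hat\eta_0$, of the coordinate expression of $\grad f$. The remainder in its first-order Taylor expansion at $x_j$ is $O(\sigma^2)$, so Step 2 implies
\begin{align*}
g_j=P_j+O(\tau\gamma),\qquad P_j:=g_0+t_j\xi.
\end{align*}
Since $\gamma\le\gamma_j$, the error is $O(\tau\abs{g_j})$. In particular, $P_j\ne0$ for small $\tau$. The points $P_0,\dots,P_m$ lie in this order on a line. Hence, the angles between the vectors $P_j$ and $P_{j+1}$ add up to at most $\pi$, and at most two of them exceed $\pi/3$. For every other $j\in\{0,\dots,m-1\}$, we have $P_j\cdot P_{j+1}\ge\abs{P_j}\abs{P_{j+1}}/2$. By \eqref{eq:coord},
\begin{align}\label{eq:aligned}
\ip{g_{j+1}}{\vtran_j(g_j)}_{x_{j+1}}\ge\left(\frac12-C(\tau+\sigma)\right)\gamma_j\gamma_{j+1}\ge\frac14\gamma_j\gamma_{j+1},
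\end{align}
once $\tau$ is fixed small enough. This choice does not depend on $\epsilon$.

\emph{Step 4: contradiction.} When \eqref{eq:aligned} holds, $\omega_{j+1}\ge\min\{1,\gamma_j/(4\gamma_{j+1})\}$. Since (W1) fails, this implies $\gamma_{j+1}>\gamma_j/(4\epsilon^\delta)$. After at most two of the $3r+2$ indices are removed, $r$ consecutive indices remain. Therefore,
\begin{align*}
G\ge\epsilon\,(4\epsilon^\delta)^{-r}\ge4^{-r}\epsilon^{-1},
\end{align*}
which is impossible if $\epsilon_0<4^{-r}/G$.
\end{proof}

\subsection{Convergence rate of the hybrid methods}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asm:main} holds, and consider the Hybrid1 or Hybrid2 method. For every $\delta>0$, there is a constant $C$, independent of the choice of step sizes, with the following property. If $\epsilon\in(0,1]$ and $\norm{g_k}\ge\epsilon$ for $0\le k\le N$, then
\begin{align}\label{eq:complexity}
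N\le C\epsilon^{-3/2-\delta}.
\end{align}
Consequently, if Algorithm \ref{alg:cg} does not stop at a critical point, then for every $a\in(0,2/3)$,
\begin{align}\label{eq:rate}
\min_{0\le j\le k}\norm{g_j}=O(k^{-a})\qquad\text{and}\qquad\liminf_{k\to\infty}k^a\norm{g_k}=0.
\end{align}
\end{theorem}
\begin{proof}
It suffices to prove \eqref{eq:complexity} with $2\delta$ in place of $\delta$, for $\delta\in(0,1)$. Take $m$, $\tau$, and $\epsilon_0$ from Lemma \ref{lem:window}. We may assume that $\epsilon\le\epsilon_0$, since the hypothesis for a larger $\epsilon$ implies the hypothesis for $\epsilon_0$. Put
\begin{align*}
U:=\max\{\epsilon^{-3/2},u_0,\dots,u_N\},
\end{align*}
and consider the nonoverlapping windows $[im,(i+1)m]$, $0\le i<\lfloor N/m\rfloor$. Let $\mathcal{A}$ be the set of those that satisfy (W1) or (W2), and let $\mathcal{B}$ be the set of the others. By Lemma \ref{lem:window}, every window in $\mathcal{B}$ satisfies (W3).

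Lemma \ref{lem:budget} and $u_N\ge c$ give $\sum_{k=1}^N\omega_k\le C\epsilon^{-1-\delta}$. Hence, at most $C\epsilon^{-1-2\delta}$ windows satisfy (W1). A window satisfying (W2) has $\min\{1,\Delta_W/\gamma_W\}\ge\tau\epsilon$, so there are at most $C\epsilon^{-1-\delta}$ such windows by Lemma \ref{lem:Sard}. Thus,
\begin{align}\label{eq:countA}
\#\mathcal{A}\le C\epsilon^{-1-2\delta}.
\end{align}

For $W\in\mathcal{B}$, \eqref{eq:length} gives $\sqrt{\tau\gamma_W}\le\sigma_W\le CU\Delta_W$. Since $U\sqrt{\gamma_W}\ge1$, it follows that $\min\{1,\Delta_W/\gamma_W\}\ge c/(U\sqrt{\gamma_W})$. Lemma \ref{lem:Sard} now yields
\begin{align}\label{eq:countB}
\sum_{W\in\mathcal{B}}\gamma_W^{-1/2}\le CU\epsilon^{-\delta}.
\end{align}

Next, we bound $U$. By \eqref{eq:growth} and $u_0=1/\gamma_0$, we have $u_k^2\le C\sum_{j=0}^N\gamma_j^{-2}$ for all $k\le N$. At most $m$ indices lie in no window, and $\gamma_W^{-2}\le\epsilon^{-3/2}\gamma_W^{-1/2}$. Hence, \eqref{eq:countA} and \eqref{eq:countB} imply
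\begin{align*}
U^2&\le\epsilon^{-3}+C\epsilon^{-2}(1+\#\mathcal{A})+C\epsilon^{-3/2}\sum_{W\in\mathcal{B}}\gamma_W^{-1/2}\\
&\le C\epsilon^{-3-2\delta}+CU\epsilon^{-3/2-\delta}.
\end{align*}
This quadratic inequality gives $U\le C\epsilon^{-3/2-\delta}$. Since $\gamma_W\le G$, \eqref{eq:countB} then gives $\#\mathcal{B}\le C\epsilon^{-3/2-2\delta}$. Therefore,
\begin{align*}
N\le m(1+\#\mathcal{A}+\#\mathcal{B})\le C\epsilon^{-3/2-2\delta}.
\end{align*}

The first part of \eqref{eq:rate} follows by taking $\epsilon=\min\{1,\gamma_0,\dots,\gamma_k\}$ in \eqref{eq:complexity}. For the second part, let $j(k)\le k$ be an index at which $\min_{j\le k}\gamma_j$ is attained, and let $a<a'<2/3$. Then $j(k)^a\gamma_{j(k)}=O(k^{a-a'})\to0$. Moreover, $j(k)\to\infty$ because no gradient vanishes.
\end{proof}

\section{Sharpness of the Convergence Rate}\label{sec:sharp}
The proof of Theorem \ref{thm:main} suggests what a slow sequence should do. About $\epsilon^{-1}$ steps with gradients of size $\epsilon$ can raise $u_k$ to $\epsilon^{-3/2}$. After that, almost $\epsilon^{-3/2}$ long steps can be spent while $f$ hardly decreases. We realize this behavior at all scales along one sequence.

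\begin{theorem}\label{thm:sharp}
Let $0<c_1<1/2$, and let $M=\real^5/(2\pi\mathbb{Z})^5$ be the flat torus. There are a smooth function $f$, a retraction $R$, a point $x_0$, and step sizes satisfying \eqref{eq:Armijo} and \eqref{eq:sWolfe} for every $c_2>0$, for which the Hybrid1 and Hybrid2 formulas generate the same infinite sequence. For some $C>0$, this sequence satisfies
\begin{align}
\norm{g_k}&\ge k^{-2/3}e^{-C\sqrt{\log k}}&&\text{for all }k\ge2,\label{eq:lower}\\
\norm{g_k}&\ge e^{-C\sqrt{\log k}}&&\text{for infinitely many }k.\label{eq:last}
\end{align}
Moreover, both Assumption \ref{asm:main} and condition \eqref{eq:Lip} hold.
\end{theorem}

By \eqref{eq:lower}, both parts of \eqref{eq:rate} fail for every $a>2/3$. By \eqref{eq:last}, no polynomial rate holds for the last gradient in place of the smallest one.

Every step of our sequence will use $\beta_{k+1}=\beta_{k+1}^{\mathrm{FR}}$ and satisfy
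\begin{align}\label{eq:exact}
\ip{g_{k+1}}{\vtran^R_{\alpha_k\eta_k}(\eta_k)}=0,\qquad\ip{g_{k+1}}{\vtran^R_{\alpha_k\eta_k}(g_k)}\le0.
\end{align}
Then \eqref{eq:sWolfe} holds for every $c_2>0$, and $a_k=\gamma_k^2$, $\beta^{\mathrm{DY}}_{k+1}=\beta^{\mathrm{FR}}_{k+1}$, and $\omega_{k+1}=0$ for all $k$. Hence, both hybrid formulas give $\beta^{\mathrm{FR}}_{k+1}$, and $u_k=\norm{\eta_k}/\gamma_k^2$.

\subsection{The objective function}
We write points of $M$ as $x=(\theta,y,z,w,\zeta)$ and identify the tangent spaces with $\real^5$, whose standard basis is $\mathbf{e}_1,\dots,\mathbf{e}_5$. For $w>0$ and $\zeta>0$, put
\begin{align*}
q=q(w):=e^{-1/w},\qquad h(\zeta):=\int_{1/\zeta}^\infty e^{-\sqrt t}\sin^2(\pi t)\,dt,
\end{align*}
and extend both functions by zero to nonpositive arguments. On a neighborhood of the set $\{\abs{y},\abs{w},\abs{\zeta}\le1\}$, define
\begin{align*}
f(x):=2y^2+q(w)\bigl(1-\sin(z-1/w)\bigr)+h(\zeta),
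\end{align*}
where the middle term is zero for $w\le0$. This term is a variant of the classical spiral example for gradient flows \cite{pdm}. The middle term, $\sqrt q$, and $h$ are smooth, because all their derivatives tend to zero as $w\downarrow0$ or $\zeta\downarrow0$. We extend $f$ smoothly to $M$ with a cutoff function.

Let $w_*>0$ be small. We call $x$ a \emph{spiral point} if
\begin{align*}
0<w\le w_*,\qquad z\equiv1/w\pmod{2\pi},\qquad y=sq/2,\qquad 0<\zeta\le1,
\end{align*}
where $s\in\{-1,1\}$. At a spiral point,
\begin{align}\label{eq:spiral}
f(x)=q^2/2+q+h(\zeta),\qquad\grad f(x)=(0,\,2sq,\,-q,\,0,\,h'(\zeta)).
\end{align}
Note that $h'(1/t)=t^2e^{-\sqrt t}\sin^2(\pi t)$ vanishes when $t$ is a positive integer. To each spiral point, we attach
\begin{align*}
\rho&:=\left(\tfrac23q-\left(10+\tfrac{25}{4}w^4\right)q^2\right)^{1/2},\\
p&:=\left(\rho,\,sq,\,2q,\,-\tfrac52w^2q,\,0\right),\qquad
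d:=\left(\rho,\,-sq,\,3q,\,-\tfrac52w^2q,\,0\right).
\end{align*}
Direct computation gives
\begin{align}\label{eq:pd}
\ip{\grad f(x)}{p}=0,\qquad\norm{d}^2=\tfrac23q,\qquad\norm{p}^2=\tfrac23q-5q^2.
\end{align}
If $h'(\zeta)=0$, we also have $\norm{\grad f(x)}^2=5q^2$ and $d=-\grad f(x)+p$.

\subsection{Short steps and long steps}
Fix a smooth function $\chi:\real\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has support in $(-1/3,1/3)$. The retraction will be
\begin{align}\label{eq:retraction}
R_x(v):=x+\chi(\norm v)V(x,v)+\sum_{i=1}^3\chi(\norm v-i)\bigl(J_i(x)+(\norm v-i)E_i(x)\bigr),
\end{align}
where $V$, $J_i$, and $E_i$ are smooth $\real^5$-valued maps and $V(x,v)=v+O(\norm{v}^2)$. Every map of this form is a retraction. It satisfies \eqref{eq:Lip} because $M$ is compact and $R_x(v)=x$ for $\norm v\ge4$.

We first choose $V$, which governs the short steps. By the implicit function theorem, the equation $\Lambda^3=1-\frac{15}{2}q\Lambda$ has an analytic solution
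\begin{align*}
\Lambda=\Lambda(q)=1-\tfrac52q+O(q^2)
\end{align*}
near $q=0$. The \emph{successor} of a spiral point $x$ is the spiral point $x_+$ given by
\begin{align*}
\theta_+=\theta+\rho,\qquad s_+=-s,\qquad 1/w_+=1/w-\log\Lambda,\qquad\zeta_+=\zeta.
\end{align*}
Quantities at $x_+$ carry the subscript $+$. We have $q_+=\Lambda q$, and \eqref{eq:pd} gives
\begin{align}\label{eq:isometric}
\norm{p_+}^2=\tfrac23q\Lambda\left(1-\tfrac{15}{2}q\Lambda\right)=\Lambda^4\norm{d}^2.
\end{align}

\begin{lemma}\label{lem:short}
There are $V$ and $w_*>0$ such that the following holds for every choice of $J_i$ and $E_i$. Suppose that $x_k=x$ is a spiral point with $h'(\zeta)=0$ and that $\eta_k=d$. Then $\alpha_k=1$ satisfies \eqref{eq:Armijo} and \eqref{eq:exact}, and it gives $x_{k+1}=x_+$ and $\eta_{k+1}=d_+$.
\end{lemma}
\begin{proof}
We use cubic Hermite interpolation. Put $A:=x_+-x-d$, where $x_+-x$ is the small representative of the displacement, and put $B:=\Lambda^{-2}p_+-d$. Let $[q^a]$ stand for $q^a$ times a function of $(\sqrt q,w)$ that is analytic near $(0,0)$ and independent of $s$. Then
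\begin{align*}
\rho=\sqrt q\left(\sqrt{2/3}+[q]\right),\qquad
w_+-w=\frac{w^2\log\Lambda}{1-w\log\Lambda}=-\tfrac52w^2q+[q^2],
\end{align*}
and $\rho_+$ has the same form as $\rho$. Hence, $A_5=B_5=0$ and
\begin{align*}
A_1&=0,& B_1&=\Lambda^{-2}\rho_+-\rho=[q^{3/2}],\\
A_2&=\tfrac12sq(1-\Lambda)=s[q^2],& B_2&=sq(1-\Lambda^{-1})=s[q^2],\\
A_3&=-\log\Lambda-3q=-\tfrac12q+[q^2],& B_3&=2q\Lambda^{-1}-3q=-q+[q^2],\\
A_4&=[q^2],& B_4&=\tfrac52q(w^2-w_+^2\Lambda^{-1})=[q^2].
\end{align*}
For $i\ne2$, it follows that $3A_i-B_i=[q]$ and $B_i-2A_i=[q^{3/2}]$. Note the cancellation of the terms of order $q$ in $B_3-2A_3$. Define
\begin{align*}
V_i(x,v)&:=v_i+\frac{3A_i-B_i}{\rho^2}\,v_1^2+\frac{B_i-2A_i}{\rho^3}\,v_1^3\qquad(i\ne2),\\
V_2(x,v)&:=v_2-\frac{3A_2-B_2}{sq\rho}\,v_1v_2-\frac{B_2-2A_2}{sq\rho^2}\,v_1^2v_2.
\end{align*}
Each coefficient is an analytic function of $(\sqrt q,w)$ that is independent of $s$. It is therefore a smooth function of $w$ alone on a neighborhood of $0$. We extend the coefficients smoothly to $M$ without changing them for $\abs w\le w_*$.

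At a spiral point,
\begin{align*}
V(x,td)=td+t^2(3A-B)+t^3(B-2A).
\end{align*}
At $t=1$, this curve has value $d+A$ and derivative $d+B$. Since $\norm d<1/4$ for small $w_*$, we obtain $R_x(d)=x_+$ and $\vtran^R_d(d)=\Lambda^{-2}p_+$. By \eqref{eq:isometric}, the transport of $d$ is not rescaled. As $\beta^{\mathrm{FR}}_{k+1}=\Lambda^2$, the new direction is $-g_{k+1}+p_+=d_+$.

The first part of \eqref{eq:exact} follows from \eqref{eq:pd}. Moreover, $\vtran^R_d(g_k)=g_k+O(\norm d\gamma_k)=g_k+O(q^{3/2})$, so \eqref{eq:spiral} gives
\begin{align*}
\ip{g_{k+1}}{\vtran^R_d(g_k)}=-3qq_++O(q^{5/2})<0
\end{align*}
for small $w_*$. Finally, $\Delta_k\ge q-q_+=\frac52q^2+O(q^3)$ and $\ip{g_k}{d}=-5q^2$. Since $c_1<1/2$, \eqref{eq:Armijo} holds for small $w_*$.
\end{proof}

We call the steps in Lemma \ref{lem:short} \emph{short}. For $i\in\{1,2,3\}$, a \emph{step of length $i$} is one with $\alpha_k=i/\norm{\eta_k}$.

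\begin{lemma}\label{lem:long}
Suppose that $a_k=\gamma_k^2$, that $E:=E_i(x_k)$ has norm at most $1$, and that the gradient of $f$ at $x_k+J_i(x_k)$ is nonzero and orthogonal to $E$. Then the step of length $i$ satisfies \eqref{eq:exact}, and
\begin{gather*}
x_{k+1}=x_k+J_i(x_k),\qquad\eta_{k+1}=-g_{k+1}+\gamma_{k+1}^2u_kE,\\
u_{k+1}^2=\norm{E}^2u_k^2+\gamma_{k+1}^{-2}.
\end{gather*}
It satisfies \eqref{eq:Armijo} if $\Delta_k\ge i/u_k$.
\end{lemma}
\begin{proof}
For $\norm v=i$, \eqref{eq:retraction} gives $R_{x_k}(v)=x_k+J_i(x_k)$ and $\vtran^R_v(\xi)=\ip{v/\norm v}{\xi}E$. Thus, both inner products in \eqref{eq:exact} vanish, and $\vtran_k(\eta_k)=\norm{\eta_k}E$. The formulas follow from \eqref{eq:direction} with the FR parameter. The last claim follows from $\alpha_ka_k=i/u_k$.
\end{proof}

\subsection{The slow sequence}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: parameters.} Let $j_0\ge1/w_*$ be a large integer, and let $x_1$ be the spiral point with $\theta=0$, $s=1$, and $w=\zeta=1/j_0$. Consider the sequence of pairs $(w,s)$ obtained from $x_1$ by repeatedly taking the successor. This sequence does not depend on $\theta$ or $\zeta$. Each increment $-\log\Lambda$ of $1/w$ lies in $(0,1)$, and the increments are bounded away from zero while $1/w$ is bounded. Hence, $1/w\to\infty$.

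For $j\ge j_0$, let $(w_j,s_j)$ be the first pair with $1/w\ge j+1$. Let $q_j$, $p_j$, and $d_j$ be the corresponding values of $q$, $p$, and $d$. Then $e^{-j-2}\le q_j\le e^{-j-1}$. Put
\begin{align*}
U_j:=\frac{\norm{d_j}}{5q_j^2},\qquad\mu_j:=e^{-\sqrt{j+1}},\qquad n_j:=\left\lfloor\frac{\mu_jU_j}{4}\right\rfloor.
\end{align*}
By \eqref{eq:pd}, $U_j$ is comparable to $e^{3j/2}$. For large $j_0$, we therefore have $n_j\ge1$ and
\begin{align}\label{eq:nj}
\log n_j=\tfrac32j-O(\sqrt j).
\end{align}
For $0\le l\le n_j$, let $t_{j,l}:=j+1/3+l/(3n_j)$. Define
\begin{align*}
\hat U_j:=\left(U_j^2+\sum_{l=0}^{n_j}\frac{1}{5q_j^2+h'(1/t_{j,l})^2}\right)^{1/2},\qquad F_j:=\frac{p_j}{5q_j^2\hat U_j}=\frac{U_j}{\hat U_j}\,\frac{p_j}{\norm{d_j}}.
\end{align*}
We have $\sin^2(\pi t)\ge3/4$ on $[j+1/3,j+2/3]$, so $h'(1/t_{j,l})\ge\mu_j$. Thus,
\begin{align*}
1\le\frac{\hat U_j^2}{U_j^2}\le1+\frac{n_j+1}{\mu_j^2U_j^2}=1+O(e^{-j}).
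\end{align*}
Since $\norm{p_j}\le\norm{d_j}$ and $p_j/\norm{d_j}=\mathbf{e}_1+O(\sqrt{q_j})$, we obtain
\begin{align}\label{eq:Fj}
\norm{F_j}\le1,\qquad F_j=\mathbf{e}_1+O(e^{-j/2}).
\end{align}

\emph{Step 2: the steps of lengths $1$ and $2$.} For $\zeta>0$, write $t=1/\zeta$ and put
\begin{align*}
\nu(\zeta):=\sum_{j\ge j_0}\frac{\chi(t-j-1/2)}{3n_j},\qquad
E_2:=\mathbf{e}_1+\sum_{j\ge j_0}\chi(t-j-2/3)(F_j-\mathbf{e}_1).
\end{align*}
Both sums are taken to be zero for $\zeta\le0$. In each sum, the terms have disjoint supports. By \eqref{eq:nj} and \eqref{eq:Fj}, the $r$th derivative of the $j$th term with respect to $\zeta$ is $O(j^{2r}e^{-j/2})$ for each fixed $r$. Hence, both sums are smooth, also at $\zeta=0$. For $\abs\zeta<2$, put
\begin{align*}
J_1:=\left(\frac{\zeta}{1+\zeta\nu(\zeta)}-\zeta\right)\mathbf{e}_5,\qquad J_2:=\left(\frac{\zeta}{1+\zeta/3}-\zeta\right)\mathbf{e}_5,\qquad E_1:=\mathbf{e}_1.
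\end{align*}
We extend these maps smoothly to $M$ without changing them for $\abs\zeta\le1$. A step of length $1$ increases $t$ by $\nu(\zeta)$, and a step of length $2$ increases $t$ by $1/3$. Neither changes the other four coordinates, so both take spiral points to spiral points.

\emph{Step 3: the first step.} Let $q$, $p$, and $d$ be the data at $x_1$. Since $x_1$ is not critical, $f(x_1)<\max_Mf$. As $M$ is connected, the set of maximizers of $f$ has a boundary point, and $f$ is not constant on any neighborhood of it. Near that point, we can therefore choose $x_0$ with
\begin{align*}
0<\gamma_0\le5q^2/\norm p,\qquad f(x_0)-f(x_1)\ge3\gamma_0.
\end{align*}
Let $J_3$ be a constant vector representing $x_1-x_0$, and let $E_3$ be the constant vector $\gamma_0p/(5q^2)$. This completes the definition of $R$. Since $u_0=1/\gamma_0$, Lemma \ref{lem:long} shows that the step of length $3$ from $x_0$ satisfies \eqref{eq:Armijo} and \eqref{eq:exact}. It arrives at $x_1$ with $\eta_1=-g_1+p=d$.

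\emph{Step 4: the stages.} The rest of the sequence consists of stages $j=j_0,j_0+1,\dots$. Stage $j$ starts at a spiral point with $t=j$ and search direction $d$. It has four parts.
\begin{enumerate}
\item Take short steps until $(w,s)=(w_j,s_j)$. Lemma \ref{lem:short} applies because $h'(1/j)=0$. At the end, the direction is $d_j$ and $u_k=U_j$.
\item Take one step of length $2$, which moves $t$ to $j+1/3$. Since $t$ is an integer before this step, $E_2=\mathbf{e}_1$.
\item Take $n_j$ steps of length $1$. Since $\nu=1/(3n_j)$ for $t\in[j+1/3,j+2/3]$, they move $t$ through the values $t_{j,l}$ to $j+2/3$.
\item Take one step of length $2$, which moves $t$ to $j+1$. For this step, $E_2=F_j$.
\end{enumerate}
By \eqref{eq:spiral}, $\mathbf{e}_1$ is orthogonal to the gradient at every spiral point. Hence, Lemma \ref{lem:long} applies in parts 2 and 3, where $u_k$ increases from $U_j$ to exactly $\hat U_j$. It also applies in part 4, by \eqref{eq:pd} and \eqref{eq:Fj}. After part 4, the direction is
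\begin{align*}
-g_{k+1}+5q_j^2\hat U_jF_j=-g_{k+1}+p_j=d_j,
\end{align*}
so stage $j+1$ can start.

It remains to check \eqref{eq:Armijo} in parts 2--4, where every step starts with $u_k\ge U_j$. By the definition of $h$, each step of length $1$ decreases $f$ by at least
\begin{align*}
\frac{1}{3n_j}\cdot\frac34\mu_j\ge\frac{1}{U_j}.
\end{align*}
Each step of length $2$ decreases $f$ by at least $\mu_j\int_0^{1/3}\sin^2(\pi t)\,dt$, which exceeds $2/U_j$ if $j_0$ is large. Thus, every step satisfies \eqref{eq:Armijo} and \eqref{eq:exact}, and both hybrid formulas generate this sequence.

\emph{Step 5: counting.} Let $x_k$ belong to stage $j>j_0$. Then $k\ge n_{j-1}$, so \eqref{eq:nj} gives
\begin{align*}
j\le\tfrac23\log k+O(\sqrt{\log k}).
\end{align*}
Throughout stage $j$, \eqref{eq:spiral} gives $\gamma_k\ge\sqrt5\,q_j\ge e^{-j-2}$. This proves \eqref{eq:lower}, after enlarging $C$ to cover the finitely many iterates of stage $j_0$. In part 3 of each stage, $\gamma_k\ge\mu_j=e^{-\sqrt{j+1}}$, which proves \eqref{eq:last}.
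\end{proof}

\section{Conclusion}\label{sec:conclusion}
For smooth functions with a compact initial level set, we strengthened the global convergence theorems for the Hybrid1 and Hybrid2 methods to the rate $\min_{j\le k}\norm{g_j}=O(k^{-a})$ for all $a<2/3$. The rate holds for every retraction and every admissible choice of strong Wolfe steps, and we showed that the exponent cannot be increased. For comparison, steepest descent has $u_k=1/\gamma_k$, so \eqref{eq:zout} and Lemma \ref{lem:Sard} bound its number of iterations by $O(\epsilon^{-1-\delta})$. In the worst case, the hybrid methods are therefore slower than steepest descent by a polynomial factor.

Some questions remain. Our example uses a retraction designed for the purpose, and its steps are stationary points along the search curves but need not be the first local minimizers. A better exponent may hold for a particular retraction, such as the exponential map, or for a particular line search algorithm. We have not settled the endpoint $a=2/3$, and we do not know whether the bound in Theorem \ref{thm:FR} is sharp for the pure FR method.

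\end{document}
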